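# Characterizing the Positional Encodings that Let Local Attention Find the Previous Token

Claude

*Autonomous unpublished manuscript*

## Abstract

A local attention head sees the last $k$ tokens but not their order. Li and Cotterell (2026) show that the corresponding temporal logic cannot identify the previous token when $k>1$, and that knowing positions modulo some $m\ge k$ repairs this. We determine how far their bound can be lowered. In their logic, a modulus works exactly when $m\ge\lceil k/2\rceil+1$.

We then study fixed-precision transformers with arbitrary positionwise maps, whose local heads are order-independent and precise enough to count to $k$, and whose global heads stabilize on long inputs. For these, a modulus $m<k$ works exactly when it divides neither $k$ nor $k+1$. Some $m=O(\log k)$ therefore always works, and $m=3$ works whenever $k\equiv1\pmod 3$. The price is depth, which we find exactly. With $s=k\bmod m$, reading the previous token on long strings takes $\lceil (k-s-1)/(m-s-1)\rceil$ layers, and no increase in width lowers this number. Finally, we characterize all finite-valued encodings that work for these transformers. The rounded standard sinusoidal encoding is among them for every $k$.

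## 1 Introduction

Local attention restricts each position of a transformer (Vaswani et al., 2017) to a window of $k$ predecessors. Building on their analysis of global attention (Li and Cotterell, 2025), Li and Cotterell (2026) study it through linear temporal logic. They find that a window of size one gives a strictly more expressive logic than any larger window. The witness is $\Sigma^*\mathtt a$, the language of strings ending in $\mathtt a$.

Their Proposition 2.13 shows that the gap closes when positions are known modulo some $m\ge k$. They note that obtaining such predicates from sinusoids takes a rational variant that is not normally used. This leaves three questions. Is a modulus as large as the window necessary? What does a smaller one cost? Does the encoding have to be periodic?

We answer all three. Let the window operator count up to a threshold $t$, so that $t=1$ gives their logic and $t=k$ describes an averaging head with enough precision. A modulus $m<k$ closes the gap if and only if $k<2tm$ and $m$ divides neither $k$ nor $k+1$. When it does, the least depth that reads the previous token on all long strings is

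$$d(k,m)=\left\lceil\frac{k-s-1}{m-s-1}\right\rceil,\qquad s=k\bmod m .$$

For example, modulus $3$ serves a window of size $256$ and needs exactly $254$ layers, while modulus $128$ fails at every depth. For $t=k$, we also give a necessary and sufficient condition on an arbitrary finite-valued encoding. A single bit, the sign of $\sin n$, meets it for every $k$. The results for $t=k$ transfer to transformers under the arithmetic assumptions of §3.

The closest earlier result is the proposition above, and we know of no previous improvement to it. Chiang et al. (2023) relate rational sinusoids to modular predicates. Jerad et al. (2026) characterize periodic rotary and sinusoidal encodings by such predicates when attention is global. Li, Mao and Teng (2026) use parities of window histograms, as we do, in an autoregressive simulation of Turing machines without positional encodings. Dawes et al. (2026) study the recency bias that sliding windows induce.

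Our construction borrows the polyphase decomposition from signal processing (Vaidyanathan, 1993). For arbitrary encodings, we use the link between counting modalities and color refinement (see Barceló et al., 2020) and the spectral method for equitable partitions (Godsil and Royle, 2001). Such partitions of undirected window graphs were studied by Parshina (2014).

## 2 Linear Temporal Logic

This section defines the logics and states our results about them, first for modular predicates and then for arbitrary encodings.

### 2.1 Preliminaries

**Strings and Formulas.** Fix an alphabet $\Sigma$ containing distinct tokens $\mathtt a,\mathtt b$, and a window size $k\ge2$. On a string of length $N$, formulas are evaluated at positions $1,\dots,N+1$. The atom $\pi_{\mathtt a}$ holds where the token is $\mathtt a$, and no token atom holds at $N+1$. The string satisfies a formula if the formula holds at $N+1$.

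The **window** of $n$ is $\{n':\max(1,n-k)\le n'<n\}$. At position $n$:

- $\mathbf Y\varphi$ holds if $n>1$ and $\varphi$ holds at $n-1$;
- $\mathbf P\varphi$ holds if $\varphi$ holds at some $n'$ with $1\le n'<n$;
- $\mathbf Y^{\le k}_j\varphi$ holds if $\varphi$ holds at $j$ or more positions of the window.

The **depth** $\mathrm{od}(\varphi)$ is the largest number of nested temporal operators in $\varphi$.

**Encodings.** An **encoding** is a sequence $p=p_1p_2\cdots$ over a finite set $C$. It supplies an atom "$p_n=c$" for each $c\in C$, available at every position including $N+1$. We write $\mathrm{MOD}_m$ for the encoding $p_n=n\bmod m$.

**Fragments.** The fragment $\mathrm{LTL}[\mathbf Y^{\le k}_t,p]$ has the token atoms, the atoms of $p$, Boolean connectives and the operators $\mathbf Y^{\le k}_1,\dots,\mathbf Y^{\le k}_t$. Other fragments are named in the same way, and we compare fragments by the languages they define. The operator $\mathbf Y_1^{\le k}$ is the $\mathbf Y^{\le k}$ of Li and Cotterell (2026). Each $\mathbf Y^{\le k}_j\varphi$ is a Boolean combination of $\mathbf Y\varphi,\dots,\mathbf Y^k\varphi$, so the question is whether $\mathbf Y$ can be recovered from the window operators.

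### 2.2 Characterizing the Moduli

**Theorem 2.1.** *Let $k\ge2$ and $m,t\ge1$. The following are equivalent:*

1. $\mathrm{LTL}[\mathbf Y^{\le k}_t,\mathrm{MOD}_m]=\mathrm{LTL}[\mathbf Y,\mathrm{MOD}_m]$;
2. $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_t,\mathrm{MOD}_m]=\mathrm{LTL}[\mathbf P,\mathbf Y,\mathrm{MOD}_m]$;
3. *$\Sigma^*\mathtt a$ is definable in $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_t,\mathrm{MOD}_m]$;*
4. *either $m\ge k$, or else $k<2tm$ and $m$ divides neither $k$ nor $k+1$.*

*Proof.* See §B.3. ∎

The smallest new case, $k=4$ and $m=3$, shows the idea. Let $f$ be a sequence of bits. Offset $2$ is alone in its residue class, so one operator reads $f(n-2)$ and two nested operators read $f(n-4)$. Offsets $1$ and $4$ share a class, so one level of operators reads $f(n-1)\oplus f(n-4)$. Together these give $f(n-1)$.

**Corollary 2.2.** *For $t=1$, the conditions of Theorem 2.1 hold if and only if $m\ge\lceil k/2\rceil+1$.*

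*Proof.* If $m<k<2m$, then $m$ does not divide $k$, and it divides $k+1$ only when $k=2m-1$. So condition 4 reads $k\le2m-2$, which also covers $m\ge k\ge2$. ∎

**Corollary 2.3.** *For $t=k$, the least modulus $\mu(k)$ satisfying Theorem 2.1 is at most $(2+o(1))\ln k$, and it is at least $(1-o(1))\ln k$ for infinitely many $k$. If $k\equiv1\pmod3$, then $\mu(k)=3$.*

*Proof.* Every positive integer below $\mu(k)$ divides $k(k+1)$, and $\ln\mathrm{lcm}(1,\dots,j)\sim j$ by the prime number theorem. This gives the upper bound. For $k=\mathrm{lcm}(1,\dots,j)$ with $j\ge3$, we have $\mu(k)>j$. Finally, $1$ and $2$ each divide $k$ or $k+1$, while $3$ divides neither when $k\equiv1\pmod 3$. ∎

### 2.3 Characterizing the Depth

A modulus $m\ge k$ recovers $\mathbf Y$ at depth one. The next theorem gives the cost of every smaller modulus that works.

**Theorem 2.4.** *Let $m<k$, assume condition 4 of Theorem 2.1, and put $d=d(k,m)$.*

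1. *Every formula of $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_k,\mathrm{MOD}_m]$ of depth less than $d$ disagrees with $\Sigma^*\mathtt a$ on infinitely many strings.*
2. *Some formula of $\mathrm{LTL}[\mathbf Y^{\le k}_t,\mathrm{MOD}_m]$ of depth $d$ agrees with $\Sigma^*\mathtt a$ on all strings of length at least $dk$. Another, of depth at most $d+1$, agrees with it on all strings.*
3. *Every formula of $\mathrm{LTL}[\mathbf P,\mathbf Y,\mathrm{MOD}_m]$ of depth $L$ has an equivalent in $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_t,\mathrm{MOD}_m]$ of depth at most $d+2L$.*

*Proof.* See §B.3. ∎

To see why the depth is large, consider a string of period $k+2$. A window covers the whole period except for two places: the current one and the *next* one. Each layer therefore reveals one more token to the right, and the previous token is reached only by going almost all the way around the period. Part 3 says that this cost is paid once, however many times $\mathbf Y$ is nested.

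### 2.4 Characterizing Arbitrary Encodings

We now drop periodicity. With full counting, the only obstacles are arbitrarily long stretches of the encoding that have period $k$ or $k+1$. Below, a **factor** is a contiguous substring.

**Definition 2.5.** An encoding $p$ is **$k$-ambiguous** if there are $R\in\{k,k+1\}$, words $u,u'\in C^R$, a value $c\in C$ and a permutation $\rho$ of $\{1,\dots,R\}$ such that

- $u^jc$ and $(u')^jc$ are factors of $p$ for every $j$;
- $u'_{\rho(i)}=u_i$ for every $i$;
- $\rho(R)\ne R$, and $\rho(1)=1$ if $R=k+1$.

We allow $u=u'$, so a constant encoding is $k$-ambiguous.

**Theorem 2.6.** *Let $k\ge2$ and let $p$ be any encoding. The following are equivalent:*

1. $\mathrm{LTL}[\mathbf Y^{\le k}_k,p]=\mathrm{LTL}[\mathbf Y,p]$;
2. $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_k,p]=\mathrm{LTL}[\mathbf P,\mathbf Y,p]$;
3. *$\Sigma^*\mathtt a$ is definable in $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_k,p]$;*
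4. *$p$ is not $k$-ambiguous.*

*Proof.* See §B.5. ∎

**Corollary 2.7.** *Suppose $p_n\ne p_{n'}$ whenever $\sin n\ge\frac12$ and $\sin n'\le-\frac12$. Then $p$ satisfies the conditions of Theorem 2.6 for every $k\ge2$.*

*Proof.* Fix an integer $R\ge1$. Since $R/2\pi$ is irrational, there is a $J$ such that $0,R,\dots,JR$ meet every arc of length $2\pi/3$ modulo $2\pi$. Hence $p$ is not constant on any progression $n,n+R,\dots,n+JR$. So no factor of $p$ has the form $u^{J+1}$ with $|u|=R$. ∎

The corollary covers the sign of $\sin n$. It also covers the standard sinusoidal encoding, which has $\sin n$ as a coordinate, rounded with any error below $\frac12$. Counting is essential here: with threshold $t$, the sign of $\sin n$ fails for all $k\ge7t$ (§B.6).

## 3 The Transformer

**Architecture.** We use the fixed-precision recognizer of Li and Cotterell (2026). An EOS token occupies position $N+1$, and its last state determines the output. States are vectors over a finite number set. A **$k$-local** head applies softmax attention to the window, and a **global** head applies it to all earlier positions. Both return $0$ at position $1$. A $k$-local transformer has only heads of the first kind, and a **hybrid** transformer may have both.

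We treat the rest of a layer (residual connection, feed-forward map and normalization) as one arbitrary function of the old state and the head outputs. The initial state is any function of the token and $p_n$.

Our lower bounds also allow the score between positions $n$ and $n'$ to depend on $p_n$ and $p_{n'}$ in every layer. With $p=\mathrm{MOD}_m$, they therefore cover every absolute or rotary encoding of period $m$.

**Fixed Precision.** We fix an arithmetic with three properties.

- **(A1) Local heads are order-independent.** The output depends only on the querying state and the multiset of attended states.
- **(A2) Global heads stabilize.** For each querying state and each infinite sequence of states, the output on longer and longer prefixes is eventually constant.
- **(A3) Short averages are accurate.** A local head with equal scores returns the mean of at most $k$ bits with error below $1/(2k^2)$.

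The lower bounds use only (A1) and (A2), and the constructions use only (A3). Evaluating a local head exactly and rounding once to $O(\log k)$ bits satisfies (A1) and (A3).

Property (A2) holds for any head that sees multiplicities only up to a constant. It also holds for the sharp soft attention of Nowak et al. (2026), whose accumulator changes only when its finite-precision denominator increases. Some such assumption is needed. The same authors show that, with unrestricted positionwise maps, left-to-right floating-point attention recognizes all star-free languages without any encoding.

## 4 Characterizing Transformers

We now transfer the results for $t=k$ to transformers.

**Theorem 4.1.** *Assume (A1)–(A3), and give all transformers the encoding $p$.*

1. *If $p$ is not $k$-ambiguous, then $k$-local transformers recognize every language that $1$-local transformers recognize. The same holds when both may use global heads.*
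2. *If $p$ is $k$-ambiguous, then no hybrid transformer with window $k$ recognizes $\Sigma^*\mathtt a$.*

*For $p=\mathrm{MOD}_m$, the first case holds exactly when $m\ge k$ or $m$ divides neither $k$ nor $k+1$.*

*Proof.* See §B.7. ∎

**Theorem 4.2.** *Assume (A1)–(A3). Let $m<k$ divide neither $k$ nor $k+1$, use the encoding $\mathrm{MOD}_m$, and put $d=d(k,m)$.*

1. *Every hybrid transformer with window $k$ and fewer than $d$ layers disagrees with $\Sigma^*\mathtt a$ on infinitely many strings, whatever its width and number of heads.*
2. *Some transformer with $d$ layers, width $O(m)$ and one $k$-local head per layer agrees with $\Sigma^*\mathtt a$ on all strings of length at least $dk$. With $d+1$ layers, agreement on all strings is possible.*

*Proof.* See §B.7. ∎

### 4.1 Outlook

**Period and Depth.** The table lists the windows $k>1$ from the language modeling experiment of Li and Cotterell (2026).

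| Window $k$ | 4 | 16 | 64 | 256 |
|---|---|---|---|---|
| Modulus required by their Proposition 2.13 | 4 | 16 | 64 | 256 |
| Least modulus in their logic | 3 | 9 | 33 | 129 |
| Least modulus for transformers | 3 | 3 | 3 | 3 |
| Layers needed with modulus 3 on long strings | 2 | 14 | 62 | 254 |

Since $d(k,m)\ge\lfloor k/m\rfloor+1$, a model with $L$ layers needs $m\ge k/L$. The bound $m\ge k$ is thus optimal up to a constant factor at any fixed depth, although it is exponentially too large when depth is free. The cost is also not monotone in $m$. For $k=256$, the moduli $26$, $27$, $28$ and $129$ need $78$, $19$, $11$ and $128$ layers.

**Counting.** Li and Cotterell (2026, Theorems 4.2 and 4.3) match $k$-local heads with the threshold $t=1$. We do not use those theorems. Their proof sketch expresses counting within a window by nesting $\mathbf Y^{\le k}$, which is not possible in general: for $k=7$ and $m=3$, Theorem 2.1 separates $t=1$ from $t=2$.

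**Sinusoidal Encodings.** By Corollary 2.7 and Theorem 4.1, rational frequencies are not needed to close the gap. In the formal-language experiments of Li and Cotterell (2026), sinusoidal encodings did not narrow it. Under our assumptions, that outcome does not reflect a limit that persists at every model size.

## 5 Conclusion

We have determined which positional information lets a window of size $k$ stand in for a window of size one. Without counting, the least modulus is $\lceil k/2\rceil+1$. With full counting it is at most logarithmic in $k$, and aperiodic encodings such as the standard sinusoid work as well. A modulus below $k$ that works costs exactly $d(k,m)$ layers on long strings, and neither width nor stabilizing global attention reduces that cost.

## Limitations

The results concern expressivity and say nothing about training. The transformer theorems depend on (A1)–(A3), and the constructions use unrestricted positionwise maps. Theorem 2.6 assumes full counting, and its proof by compactness gives no depth bound. Relative encodings that do not factor through a finite-valued function of each position are outside our model.

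## A Additional Background

We prove the lower bounds once, for a model that includes both formulas and transformers.

**Layered Machines.** A **machine** with $L$ layers and threshold $t$ has a finite set of states. On input $w_1\cdots w_N$, with $w_{N+1}=\mathrm{EOS}$, it computes $h^0_n=F_0(w_n,p_n)$ and

$$h^\ell_n=F_\ell\Big(h^{\ell-1}_n,\;W^{\ell-1}_n,\;G_\ell\big(h^{\ell-1}_n;\,h^{\ell-1}_1\cdots h^{\ell-1}_{n-1}\big)\Big).$$

Here $W^{\ell}_n$ is the multiset of layer-$\ell$ states in the window of $n$, with multiplicities capped at $t$. Each $G_\ell$ stabilizes in the sense of (A2). The output is a function of $h^L_{N+1}$.

A formula of $\mathrm{LTL}[\mathbf P,\mathbf Y^{\le k}_t,p]$ of depth $L$ is such a machine. The state at layer $\ell$ lists the true subformulas of depth at most $\ell$, and $G_\ell$ returns the set of earlier states. A transformer satisfying (A1) and (A2) is a machine with $t=k$, once $p_n$ is added to its state.

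**Removing Global Attention.** Fix a machine and an infinite string $x$. Let $h^\ell_n$ and $W^\ell_n$ refer to the run on $x$. Let $\bar h^\ell_n$ be the state of EOS on input $x_1\cdots x_{n-1}$. The two runs agree before position $n$.

There are finitely many layers and states, so beyond some position $n_0$ each $G_\ell$ depends only on the querying state. Hence there are maps $\Phi_\ell$ such that, for all $n\ge n_0$,

$$h^\ell_n=\Phi_\ell(h^{\ell-1}_n,W^{\ell-1}_n),\qquad \bar h^\ell_n=\Phi_\ell(\bar h^{\ell-1}_n,W^{\ell-1}_n).\tag{1}$$

**Notation.** For $m<k$, write

$$k=qm+s\quad(0\le s<m),\qquad K=qm,\qquad g=m-1-s .$$

Then $m\mid k$ means $s=0$, and $m\mid k+1$ means $g=0$. When neither holds, $d=d(k,m)=\lceil(K-1)/g\rceil$. In that case $g\le m-2$, so $K-1>qg$ and $d\ge q+1\ge2$.

## B Proofs

### B.1 Lower Bounds for Modular Predicates

Case (a) of the next lemma adapts the $k$-periodic witness of Li and Cotterell (2026).

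**Lemma B.1.** *Let $m<k$. A machine with $L$ layers, threshold $t$ and encoding $\mathrm{MOD}_m$ disagrees with $\Sigma^*\mathtt a$ on infinitely many strings in each of these cases:*

- *(a) $s=0$;*
- *(b) $k\ge2tm$;*
- *(c) $s\ge1$ and $Lg\le K-2$.*

*Proof.* Let $R$ be $k$, $2m$ or $K+m$ in the respective cases. In each case $m\mid R$ and $m<R$. Let $x_n=\mathtt a$ if $R\mid n$, and $x_n=\mathtt b$ otherwise. The prefix of length $jR$ ends in $\mathtt a$, and the prefix of length $jR+m$ does not. It suffices to show that, for all large $j$,

$$\bar h^L_{jR+1}=\bar h^L_{jR+m+1}.\tag{2}$$

**Cases (a) and (b).** We show by induction on $\ell$ that, for large $n$, the state $h^\ell_n$ is a function of $(n\bmod m,x_n)$ and $W^\ell_n$ is constant.

The first claim holds for $\ell=0$. Whenever it holds, $h^\ell$ eventually has period $R$. In case (a), a window is exactly one period. In case (b), a window contains $t$ full periods, so every state of the period reaches the cap. Either way, $W^\ell_n$ is eventually constant, and (1) gives the first claim for $\ell+1$.

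By (1) again, $\bar h^L_n$ eventually depends only on $n\bmod m$. This proves (2).

**Case (c).** Here $R=k+g+1$. Put

$$\sigma_\ell(n)=(n\bmod m,\;x_nx_{n+1}\cdots x_{n+\ell g}).$$

We show by induction that, for large $n$, both $h^\ell_n$ and $\bar h^\ell_n$ are functions of $\sigma_\ell(n)$. This is clear for $\ell=0$.

Suppose it holds for $\ell$. Then $h^\ell$ eventually has period $R$, so any $R$ consecutive late positions carry the same multiset $B$ of states. The window of $n$ and the positions $n,\dots,n+g$ together form $R$ consecutive positions. Before capping, $W^\ell_n$ is therefore $B$ with $h^\ell_n,\dots,h^\ell_{n+g}$ removed. These states are determined by $\sigma_{\ell+1}(n)$, and (1) completes the induction.

Finally, $m+1+Lg\le m+K-1=R-1$. So all tokens from position $jR+1$ to position $jR+m+1+Lg$ are $\mathtt b$. Thus $\sigma_L(jR+1)=\sigma_L(jR+m+1)$, which proves (2). ∎

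### B.2 A Polynomial Identity

In this subsection, $m<k$ and $s,g\ge1$. The ring $\mathbb F_2[z]$ acts on bit sequences by $(zf)(n)=f(n-1)$, where $f(n)=0$ for $n\le0$. Thus $z$ acts as $\mathbf Y$, and addition is exclusive or. For $1\le r\le m$, let

$$T_r=\sum_{1\le j\le k,\ j\equiv r\ (\mathrm{mod}\ m)}z^j,\qquad U=T_m=z^m+z^{2m}+\dots+z^K .$$

Let $\mathcal P_\ell$ be the linear span of all products of at most $\ell$ of the $T_r$, with repetition allowed.

**Lemma B.2.** *We have $z\in\mathcal P_d$, and $z^j\in\mathcal P_{d+2j-1}$ for every $j\ge1$.*

*Proof.* The class of offset $r$ has $q+1$ members if $r\le s$, and $q$ members otherwise. Hence

$$T_1=z(1+U),\qquad T_{m-e}=z^{-e}U\quad(0\le e\le g).\tag{3}$$

Multiplying $\ell$ polynomials of the second kind gives

$$z^{-e}U^\ell\in\mathcal P_\ell\qquad(0\le e\le\ell g).\tag{4}$$

Multiplying the definition of $U$ by $z^{1-K}$ gives an identity of Laurent polynomials:

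$$z=z^{1-K}U+\sum_{i=1}^{q-1}z^{1-im}.\tag{5}$$

By (3), $T_1(1+U+\dots+U^{d-2})=z+zU^{d-1}$. Substituting (5) for the factor $z$ in the last term yields

$$z=T_1\sum_{i=0}^{d-2}U^i\;+\;z^{1-K}U^d\;+\;\sum_{i=1}^{q-1}z^{1-im}U^{d-1}.\tag{6}$$

The first term lies in $\mathcal P_{d-1}$. The second lies in $\mathcal P_d$ by (4), because $K-1\le dg$. The third lies in $\mathcal P_{d-1}$ by (4), because $im-1\le K-1-m\le(d-1)g$. So $z\in\mathcal P_d$.

For the second claim, let $\mathcal T_i$ be the span of all $z^{-e}U^\ell$ with $0\le e\le K-1$ and $d\le\ell\le d+i$. By (4), $\mathcal T_i\subseteq\mathcal P_{d+i}$. Also $z\mathcal T_i\subseteq\mathcal T_{i+1}$: this is immediate on generators with $e\ge1$, and it follows from (5) when $e=0$. Hence $z^jU^d\in\mathcal P_{d+j}$.

By Bézout's identity, $1=\alpha(U)(1+U)^j+\beta(U)U^d$ for polynomials with $\deg\alpha<d$ and $\deg\beta<j$. Therefore

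$$z^j=\alpha(U)\,T_1^j+\beta(U)\,z^jU^d\in\mathcal P_{d+2j-1}.\qquad∎$$

We next express each $T_r$ in the logic, identifying a formula with its sequence of truth values.

**Lemma B.3.** *Suppose also that $k<2tm$. For every $r$ and $\varphi$, the sequence $T_r\varphi$ is expressed by a formula of depth at most $\max(\mathrm{od}(\varphi)+1,2)$, built from $\varphi$, modular predicates and $\mathbf Y^{\le k}_1,\dots,\mathbf Y^{\le k}_t$. Depth $\mathrm{od}(\varphi)+1$ suffices for correctness at all $n>k$.*

*Proof.* Split into cases according to $n\bmod m$. The window positions at offsets congruent to $r$ then form a set $I$ selected by one modular predicate. For $n>k$, its size is a known number $\nu_r\in\{q,q+1\}$. For every $n$, we have $|I|\le\nu_r\le2t$.

Suppose $i$ members of $I$ satisfy $\varphi$. One level of window operators gives $\min(i,t)$ and $\min(|I|-i,t)$. Together with $|I|$, these determine $i$: either one of them is below $t$ and is exact, or $|I|=2t$ and $i=t$. The parity of $i$ is $(T_r\varphi)(n)$. This settles the case $n>k$.

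It remains to find $|I|$ at depth two for every $n$. If $q<t$, then $|I|\le t$ and we count it directly. Otherwise, let $\psi$ say that at least $t$ window positions have the same residue as the current position. This formula has depth one and holds exactly at the positions beyond $tm$.

Each residue class has exactly $t$ positions that fail $\psi$, so those in $I$ are counted exactly. If fewer than $t$ members of $I$ satisfy $\psi$, they are counted exactly too. If at least $t$ do, then the class has at least $2t\ge\nu_r$ positions before $n$, and so $|I|=\nu_r$. ∎

### B.3 Proofs of Theorems 2.1 and 2.4

*Proof of Theorem 2.1.* Conditions 1 and 2 each imply condition 3, since $\mathbf Y\pi_{\mathtt a}$ defines $\Sigma^*\mathtt a$.

(3 ⟹ 4) If condition 4 fails, then $m<k$, and we have $s=0$, or $k\ge2tm$, or $s\ge1$ and $g=0$. In the last case $K\ge m\ge2$, so $Lg\le K-2$ for every $L$. Lemma B.1 therefore applies at every depth.

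(4 ⟹ 1, 2) If $m\ge k$, then $n-1$ is the only window position with its residue, as in Li and Cotterell (2026, Proposition 2.13). If $m<k$, Lemmas B.2 and B.3 express $\mathbf Y\varphi=z\varphi$ for every $\varphi$. In both cases, each occurrence of $\mathbf Y$ can be eliminated. ∎

*Proof of Theorem 2.4.* If $L<d$, then $Lg<K-1$, so Lemma B.1(c) gives part 1.

By Lemma B.3, an element of $\mathcal P_\ell$ applied to an atom is expressed at depth at most $\ell+1$. It is also expressed at depth at most $\ell$ by a formula that is correct at all $n>\ell k$. Since $z\in\mathcal P_d$, part 2 follows.

For part 3, push each $\mathbf Y$ inward using

$$\mathbf Y(\varphi\wedge\psi)\equiv\mathbf Y\varphi\wedge\mathbf Y\psi,\qquad\mathbf Y\neg\varphi\equiv\mathbf Y\top\wedge\neg\mathbf Y\varphi,\qquad\mathbf Y\mathbf P\varphi\equiv\mathbf P\mathbf Y\varphi .$$

Afterwards, $\mathbf Y$ occurs only in subformulas $\mathbf Y^j\psi$, with $\psi$ an atom or a constant, that lie under at most $L-j$ occurrences of $\mathbf P$. By Lemmas B.2 and B.3, each such subformula has an equivalent of depth at most $d+2j$. The total depth is at most $d+2j+(L-j)\le d+2L$. ∎

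### B.4 When Counting Fails to Find the Predecessor

Let $y=y_0y_1\cdots$ be a sequence over a finite set. It will represent a string read backwards from the current position. Writing $\{\!\{\cdot\}\!\}$ for a multiset, define the **types**

$$\tau^0_i(y)=y_i,\qquad\tau^{\ell+1}_i(y)=\big(\tau^\ell_i(y),\ \{\!\{\tau^\ell_{i+1}(y),\dots,\tau^\ell_{i+k}(y)\}\!\}\big).$$

We show that the types at index $0$ determine $y_1$, except on tails of period $k$ or $k+1$. We start with a fact about periodic sequences.

**Lemma B.4.** *Let $\gamma:\mathbb Z\to Q$ be periodic, and suppose that $\gamma_i$ determines $\{\!\{\gamma_{i+1},\dots,\gamma_{i+k}\}\!\}$. If $\gamma$ has neither period $k$ nor period $k+1$, then $\gamma_i$ determines $\gamma_{i+1}$.*

*Proof.* Let $R$ be a period of $\gamma$, and let $V=\{f\circ\gamma\mid f:Q\to\mathbb C\}$, viewed as a space of functions on $\mathbb Z/R$. It is closed under pointwise products. By hypothesis, it is also closed under the operator $(Af)(i)=\sum_{j=1}^kf(i+j)$. It suffices to show that $V$ is spanned by characters $\chi_\zeta(i)=\zeta^i$. Then $V$ is closed under shifts, so every function of $\gamma_{i+1}$ is a function of $\gamma_i$.

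**Eigenvalues.** The character $\chi_\zeta$ is an eigenvector of $A$ with eigenvalue $\lambda(\zeta)=\zeta+\dots+\zeta^k$. So $A$ is diagonalizable, and $V$ is the direct sum of its intersections $V_\lambda$ with the eigenspaces.

Let $\Omega_j$ be the group of $j$-th roots of unity. Then $\lambda(\zeta)=0$ exactly on $\Omega_k\setminus\{1\}$, and $\lambda(\zeta)=-1$ exactly on $\Omega_{k+1}\setminus\{1\}$. Any other eigenvalue $\lambda$ determines $\zeta$, because

$$\lambda=\zeta^{k+1}\,\overline\lambda\qquad\text{and}\qquad1+\lambda=\zeta^k\,(1+\overline\lambda).$$

Hence $V$ is spanned by $V_0$, $V_{-1}$ and the characters that it contains. Moreover, if some $\zeta\notin\Omega_k\cup\Omega_{k+1}$ lies in the Fourier support of a member of $V$, then $\chi_\zeta\in V$.

**Finding one character.** We claim that $\chi_\omega\in V$ for some $\omega\notin\Omega_k\cup\Omega_{k+1}$. Otherwise, $V$ is spanned by the constants, $V_0$ and $V_{-1}$. Both $V_0$ and $V_{-1}$ are then nonzero, since $\gamma$ has neither period $k+1$ nor period $k$.

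Multiply a nonzero member of $V_0$ by a nonzero member of $V_{-1}$. The products $\zeta\eta$ with $\zeta\in\Omega_k\setminus\{1\}$ and $\eta\in\Omega_{k+1}\setminus\{1\}$ are pairwise distinct, and they lie outside $\Omega_k\cup\Omega_{k+1}$. The result is therefore a member of $V$ with such a frequency in its support, a contradiction.

**Splitting $V_0$ and $V_{-1}$.** Let $f\in V_0$. The function $\chi_\omega f\in V$ has Fourier support in $\omega\Omega_k$. This coset misses $\Omega_k$ and meets $\Omega_{k+1}$ in at most one point, so $\lambda$ is injective on it. Projecting onto eigenspaces gives $\chi_{\omega\zeta}\in V$ for each $\zeta$ in the support of $f$. Then $\chi_\zeta=\chi_{\omega\zeta}\,\chi_\omega^{R-1}\in V$. The same argument, with $k$ and $k+1$ exchanged, applies to $V_{-1}$. Thus $V$ is spanned by characters. ∎

**Lemma B.5.** *Suppose that $\tau^\ell_0(y)=\tau^\ell_0(y')$ for all $\ell$, but $y_1\ne y'_1$. Then there is an $R\in\{k,k+1\}$ such that both $y_1y_2\cdots$ and $y'_1y'_2\cdots$ have period $R$, and $y_{k+1}=y'_{k+1}$ if $R=k+1$.*

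*Proof.* Let $\gamma_i=(\tau^\ell_i(y))_{\ell\ge0}$ be the **full type** at index $i$, and define $\gamma'_i$ from $y'$. Thus $\gamma_0=\gamma'_0$ and $\gamma_1\ne\gamma'_1$.

Take two indices, in either sequence, with the same full type. For each $\ell$, some permutation matches the level-$\ell$ types of their $k$ successors. One permutation works for infinitely many $\ell$, and hence for all $\ell$. So a full type $\delta$ determines the multiset $W(\delta)$ of the next $k$ full types. We write multisets as formal sums.

**Step 1: finitely many full types occur.** Since $W(\gamma_0)=W(\gamma'_0)$, we have $\gamma_1=\gamma'_j$ for some $2\le j\le k$. Hence $\gamma_1\in W(\gamma'_1)$, and symmetrically $\gamma'_1\in W(\gamma_1)$. Every occurrence of either type is thus followed by an occurrence of the other. So both occur infinitely often in both sequences.

Let $Q$ be the set of full types reachable from $\gamma_1$ by repeatedly passing from $\delta$ to a member of $W(\delta)$. Then $Q=\{\gamma_i:i\ge1\}=\{\gamma'_i:i\ge1\}$, and each member of $Q$ occurs infinitely often in both sequences.

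Choose $i^*\ge k+1$ with $\gamma_{i^*}=\gamma_1$. The set reachable in at most $j$ steps is

$$Q_j=\{\gamma_1,\dots,\gamma_{1+jk}\}=\{\gamma_{i^*},\dots,\gamma_{i^*+jk}\}.$$

Since $1+(j+1)k\le i^*+jk$, we get $Q_{j+1}\subseteq\{\gamma_1,\dots,\gamma_{i^*}\}\cup Q_j$. By induction, $Q=\{\gamma_1,\dots,\gamma_{i^*}\}$, which is finite.

**Step 2: both sequences are eventually periodic.** The relation $\gamma_{i+k}=W(\gamma_i)-\gamma_{i+1}-\dots-\gamma_{i+k-1}$ is a recurrence over the finite set $Q$. So $\gamma$ eventually agrees with a periodic sequence $\tilde\gamma:\mathbb Z\to Q$. This sequence is onto $Q$, and $W(\tilde\gamma_i)=\tilde\gamma_{i+1}+\dots+\tilde\gamma_{i+k}$ for all $i$. Define $\tilde\gamma'$ in the same way. There are three cases.

**Case 1: $\tilde\gamma$ or $\tilde\gamma'$ has period $k$.** Then $W$ is constant on $Q$. For $i\ge2$, this gives $\gamma_i-\gamma_{i+k}=W(\gamma_{i-1})-W(\gamma_i)=0$, and likewise for $\gamma'$. For $i=1$, it gives

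$$\gamma_1-\gamma_{k+1}=W(\gamma_0)-W(\gamma_1)=W(\gamma'_0)-W(\gamma'_1)=\gamma'_1-\gamma'_{k+1}.$$

As $\gamma_1\ne\gamma'_1$, both sides vanish. The lemma holds with $R=k$.

**Case 2: $\tilde\gamma$ or $\tilde\gamma'$ has period $k+1$.** Then $\delta+W(\delta)$ is the same multiset $B$ for all $\delta\in Q$. Comparing consecutive indices gives $\gamma_i=\gamma_{i+k+1}$ and $\gamma'_i=\gamma'_{i+k+1}$ for all $i\ge1$. Also $\gamma_{k+1}=B-W(\gamma_0)=\gamma'_{k+1}$. The lemma holds with $R=k+1$.

**Case 3: neither sequence has either period.** We derive a contradiction. By Lemma B.4, each of $\tilde\gamma$ and $\tilde\gamma'$ lists every member of $Q$ exactly once in its least period. That period is $M=|Q|$, and it divides neither $k$ nor $k+1$. So $r=k\bmod M$ satisfies $1\le r\le M-2$.

Identify $Q$ with $\mathbb Z/M$ so that $\tilde\gamma_i=i$. Then $W(\delta)$ consists of $\lfloor k/M\rfloor$ copies of $Q$ together with $\{\delta+1,\dots,\delta+r\}$. In particular, $W$ is injective on $Q$. Downward induction now gives $\gamma_i=\tilde\gamma_i$ and $\gamma'_i=\tilde\gamma'_i$ for all $i\ge1$. As $M\nmid k$, it follows that $\gamma'_1\ne\gamma'_{k+1}$.

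Put $j=\gamma'_1$. Cancel the full copies of $Q$ in the multiset identity $\gamma'_1+W(\gamma'_1)=W(\gamma_0)+\gamma'_{k+1}$. This leaves

$$\{\!\{j,j+1,\dots,j+r\}\!\}=\{\!\{1,\dots,r,\gamma'_{k+1}\}\!\}.$$

Since $j\ne\gamma'_{k+1}$ and $j\ne\gamma_1=1$, we have $2\le j\le r$. The left side then contains $r+1$ and $r+2$, which are distinct residues outside $\{1,\dots,r\}$. The right side contains at most one such residue, a contradiction. ∎

### B.5 Proof of Theorem 2.6

We first prove the lower bound for machines.

**Lemma B.6.** *If $p$ is $k$-ambiguous, then no machine with encoding $p$ recognizes $\Sigma^*\mathtt a$.*

*Proof.* Take $R,u,u',c,\rho$ from Definition 2.5. Form a word $v$ of token–value pairs from $u$ by placing $\mathtt a$ at index $R$ and $\mathtt b$ elsewhere. Form $v'$ from $u'$ by placing $\mathtt a$ at index $\rho(R)$ and $\mathtt b$ elsewhere. Then $v$ and $v'$ have the same multiset $B$ of pairs. Their last $k$ entries also form the same multiset. The last token of $v$ is $\mathtt a$, and that of $v'$ is $\mathtt b$.

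Each of $u^jc$ and $(u')^jc$ occurs arbitrarily far to the right in $p$, since it is a suffix of the same word for every larger $j$. Choose pairwise disjoint occurrences of all these words. Define $x$ by writing the tokens of $v^j$ and $(v')^j$ on them, and $\mathtt b$ elsewhere. Call the resulting copies of $v^j$ and $(v')^j$ **blocks**, and consider only blocks that start after the position $n_0$ of (1).

We claim that there are maps $f_\ell$, common to all these blocks, such that $h^\ell_n=f_\ell(x_n,p_n)$ whenever $n$ lies in a block and follows at least $\ell k$ of its positions. Indeed, a window inside a block carries the pairs $B$ if $R=k$. If $R=k+1$, it carries $B$ with the current pair removed. The claim follows from (1) by induction on $\ell$.

Now let $n$ be the position just after a block of length at least $Lk$. Then $\bar h^0_n=F_0(\mathrm{EOS},c)$. By the claim, each of $W^0_n,\dots,W^{L-1}_n$ is the same for both kinds of block. So $\bar h^L_n$ is the same for both kinds, although their last tokens differ. ∎

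*Proof of Theorem 2.6.* Conditions 1 and 2 each imply condition 3, and Lemma B.6 shows that 3 implies 4. Assume condition 4. We show that $\mathbf Y\varphi$ can be expressed for every $\varphi$, which gives 1 and 2.

For a position $n$ and bits $f_1,\dots,f_n$, form the **history**

$$(p_n,f_n)\,(p_{n-1},f_{n-1})\cdots(p_1,f_1)\,\#\,\#\cdots.$$

Let $\mathcal X$ be the closure of the set of all histories in the product topology. It is compact, and every finite prefix of a member of $\mathcal X$ is a prefix of a history. Put

$$D_\ell=\{(y,y')\in\mathcal X^2:\tau^\ell_0(y)=\tau^\ell_0(y'),\ y_1\ne y'_1\}.$$

These sets decrease with $\ell$. They are closed, because $\tau^\ell_0(y)$ depends on finitely many entries of $y$.

Suppose that none of them is empty. By compactness, some pair $(y,y')$ lies in all of them, and Lemma B.5 applies to it with some $R$. Equality of level-one types gives $y_0=y'_0$, together with a matching of $y_1,\dots,y_k$ to equal entries among $y'_1,\dots,y'_k$. This matching moves index $1$.

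Neither sequence contains $\#$. Indeed, in $\mathcal X$ a $\#$ is followed only by $\#$. A periodic tail containing $\#$ would therefore be constant, and the matching would force $y_1=y'_1=\#$.

Let $u$ and $u'$ list the encoding values of $y_R\cdots y_1$ and $y'_R\cdots y'_1$, and let $c$ be the encoding value of $y_0$. Then $u^jc$ and $(u')^jc$ are factors of $p$ for all $j$. The matching, extended by $y_{k+1}=y'_{k+1}$ when $R=k+1$, supplies the permutation $\rho$. So $p$ is $k$-ambiguous, contrary to condition 4.

Hence some $D_\ell$ is empty, and $\tau^\ell_0(y)$ determines $y_1$ on histories. Let $f$ be the truth sequence of $\varphi$. By induction on $\ell$, each of the finitely many level-$\ell$ types of the history at $n$ is defined by a formula built from $\varphi$, the atoms of $p$ and the window operators. In the inductive step, these operators count each type in the window exactly, and any missing positions have the fixed type of $\#\#\cdots$. So $\mathbf Y\varphi$ is the disjunction of the formulas for those types that force $y_1$ to carry the bit $1$. ∎

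### B.6 The Sign of a Sinusoid Needs Counting

Let $p_n$ be the sign of $\sin n$, and let $k\ge7t$. We show that no machine with threshold $t$ recognizes $\Sigma^*\mathtt a$.

The runs of positive signs start at the positions $i_j=\lfloor2\pi j\rfloor+1$. Consecutive starts are $6$ or $7$ apart, and each run has length at least $3$. Put $\mathtt a$ at the positions $i_j$ and $\mathtt b$ elsewhere. The only pairs that occur are $(\mathtt a,+)$, $(\mathtt b,+)$ and $(\mathtt b,-)$. They occur at $i_j$, $i_j+1$ and $i_j-1$, respectively, so each appears at least $t$ times in every late window.

As in Lemma B.1(b), induction with (1) shows that $h^\ell_n$ eventually depends only on $(x_n,p_n)$, and that $W^\ell_n$ is eventually constant. So $\bar h^L_n$ eventually depends only on $p_n$. The prefixes of lengths $i_j$ and $i_j+1$ then receive the same answer, but only the first ends in $\mathtt a$. ∎

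### B.7 Proofs of Theorems 4.1 and 4.2

Under (A1) and (A2), a transformer is a machine with $t=k$. So Lemma B.6 gives Theorem 4.1(2), and Lemma B.1(c) gives Theorem 4.2(1). The statement about $\mathrm{MOD}_m$ in Theorem 4.1 follows by comparing Theorems 2.1 and 2.6 at $t=k$. It remains to give the constructions.

**From Averages to Counts.** Distinct fractions with denominators at most $k$ differ by at least $1/k^2$. By (A3), a positionwise map can therefore recover the exact mean of any bit over the window.

In the first layer, average the constant $1$. The result is $0$ only at position $1$, which marks itself. In the second layer, average this mark. The result is $1/(n-1)$ for $2\le n\le k+1$, and $0$ for larger $n$. From the second layer on, each position thus knows the size of its window and can turn means into counts.

**Theorem 4.1(1).** Keep $p_n$ in the state. The output of a $1$-local head at $n$ is a function of the states at $n$ and $n-1$. Encode these finitely many states by bits. The proof of Theorem 2.6 expresses $\mathbf Y$ of each bit through window counts, and each level of counting takes one $k$-local layer. This replaces every $1$-local head. Global heads are kept unchanged.

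**Theorem 4.2(2).** We evaluate (6) while storing only four bit sequences. For $0\le\ell\le d$, put $e_\ell=\min(\ell g,K-1)$ and

$$S_\ell=\sum_{i=0}^{\ell-1}U^i,\qquad X_\ell=z^{-e_\ell}U^\ell,\qquad Z_\ell=\sum_{\substack{1\le i<q\\ im-1\le e_\ell}}z^{1-im}U^\ell .$$

Then $S_0=Z_0=0$ and $X_0=1$. By (3),

$$S_\ell=1+US_{\ell-1},\qquad X_\ell=T_{m-(e_\ell-e_{\ell-1})}X_{\ell-1},$$

$$Z_\ell=UZ_{\ell-1}+\sum_{\substack{1\le i<q\\ e_{\ell-1}<im-1\le e_\ell}}T_{m-(im-1-e_{\ell-1})}X_{\ell-1}.$$

Identity (6) reads $z=T_1S_{d-1}+X_d+Z_{d-1}$.

Let $f$ be the indicator sequence of $\mathtt a$. After step $\ell<d$, position $n$ stores $n\bmod m$ and its entries of $f$, $S_\ell f$, $X_\ell f$ and $Z_\ell f$. Each of these four bits has $m$ coordinates, and it is written in the one indexed by $n\bmod m$, with zeros in the others. One head with equal scores averages all $4m$ coordinates. Given the window size, the positionwise map obtains every $T_r$ applied to each of the four sequences, and so performs the next step. Step $d$ outputs $(zf)(N+1)$, which is $1$ exactly on $\Sigma^*\mathtt a$.

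If every position takes its window size to be $k$, then step $\ell$ runs in layer $\ell$ and is correct at all $n>\ell k$. This gives $d$ layers for strings of length at least $dk$. If the first step is delayed to the second layer, where window sizes are known, then $d+1$ layers are correct on all strings. The width is $O(m)$ in both cases. ∎
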